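# Group Distributionally Robust Optimization with Self-Selected Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (GDRO) seeks a model whose largest risk over $m$ distributions is small. Sample-optimal methods, including those that tolerate a varying per-round budget, assume that any group can be queried at any time. We study *self-selected participation* (SSP), where a non-oblivious environment decides which groups are present, and the learner can query at most $r$ of them per round. A round is a mistake if some participant's risk exceeds the GDRO optimum by more than $\epsilon$. For convex $G$-Lipschitz losses on a domain of size $D$, we show that the optimal number of mistakes is $\widetilde\Theta((D^2G^2+m)/\epsilon^2)$ when every participant can be queried. This is the sample complexity of GDRO with full control over sampling. Under a limited budget, the additive rate becomes impossible. We give an algorithm that makes $\widetilde O\big(\frac{mDG}{r\epsilon^2}+\frac{D^2G^2+m}{\epsilon^3}\big)$ mistakes, and prove that the first term is necessary whenever $1/\epsilon\le DG\le\epsilon\sqrt m$. In particular, at fixed accuracy and for $D^2G^2\le m$, the minimax rate is $\widetilde\Theta(m+mDG/r)$ for every $r\in[m]$.

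## 1 Introduction

A model trained for average performance can serve some of its users badly. GDRO (Sagawa et al., 2020) guards against this by solving

$$
\mathrm{OPT}=\min_{w\in\mathcal W}\max_{i\in[m]}R_i(w),\qquad R_i(w)=\mathbb E_{z\sim P_i}[\ell(w;z)]. \tag{1}
$$

If the learner may query any group at any time, an $\epsilon$-optimal model takes $\widetilde\Theta((D^2G^2+m)/\epsilon^2)$ samples (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023). Thus the cost of learning and the cost of having many groups add rather than multiply. Bai et al. (2025) introduced *flexible sample queries*, where the environment limits the number $r_t$ of groups queried in round $t$. Their learner still chooses among all $m$ groups, and they leave open the case in which clients decide for themselves whether to take part.

In this paper, we study that case. Groups may join late, leave for good, or react to the deployed model and to the data collected so far. Nothing can be promised to a group that never appears, so we count the rounds in which the deployed model fails a group that is present. Existing techniques do not give good bounds on this count:

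1. Two-player methods must sample the groups that the maximizer asks for, and they control only the averaged model.
2. Online learning on whoever appears controls a sum of excess risks, in which well-served groups cancel badly served ones.
3. Validating models by uniform convergence within each group multiplies $m$ by the dimension.

Our algorithms give each group a *reference function* on the sample space, whose mean is close to the target risk. A sample is used for training only if its loss exceeds its reference. This replaces the comparison of two nearly equal risks with the easier task of detecting a non-negative excess. If every participant is queried, fresh samples reveal the excess. Under a budget, the learner must decide whom to query from old samples, and the environment can steer the model toward errors that those samples miss. We determine how often this can be forced.

Our contributions are as follows.

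1. When all participants are queried, we obtain $\widetilde O((D^2G^2+m)/\epsilon^2)$ expected mistakes (Theorem 3.3), with a matching lower bound (Theorem 4.1).
2. For arbitrary budgets, we obtain $\widetilde O\big(\frac{mDG}{r\epsilon^2}+\frac{D^2G^2+m}{\epsilon^3}\big)$ expected mistakes in the rounds with $r_t\ge r$, for all $r$ at once (Theorem 3.4).
3. We prove that the term $mDG/(r\epsilon^2)$ cannot be avoided (Theorem 4.2). For example, with $D^2G^2=m$, $r=1$ and fixed $\epsilon$, self-selection raises the complexity from $\widetilde\Theta(m)$ to $\widetilde\Theta(m^{3/2})$.

**Related Work.** To our knowledge, no earlier GDRO guarantee covers SSP. The closest work is Bai et al. (2025), whose protocol is the case where everyone is always present. Haghtalab et al. (2025) limit the number of sampling rounds, and Nguyen et al. (2024) use sleeping bandits with active sets computed by the learner. Both retain access to every group. Abernethy et al. (2022) query the group that is worst on a validation set, and rely on uniform convergence. Hashimoto et al. (2018) study users who leave in response to their loss, and Wang and Ji (2022) study arbitrary participation for the average risk. Online optimization with stochastic or noisy constraints (Yu et al., 2017; Aggarwal, 2026) has no choice of which constraint to query. Our criterion adapts the mistake bound of Littlestone (1988). Borrowed techniques are credited where they are used.

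## 2 Preliminaries and Problem Formulation

**Assumption 2.1.** The domain $\mathcal W$ is compact and convex. There is a function $\nu$, $1$-strongly convex with respect to some norm, with $\max_{\mathcal W}\nu-\min_{\mathcal W}\nu\le D^2$.

**Assumption 2.2.** For every $z$, the loss $\ell(\cdot;z)$ is convex, takes values in $[0,1]$, and has subgradients $\nabla\ell(w;z)$ of dual norm at most $G$.

These assumptions hold throughout. They cover randomized prediction with a finite class $\mathcal H$, where $D^2G^2=\ln|\mathcal H|$. We take $DG\ge1$ and $\epsilon\in(0,1]$.

**Definition 2.3 (SSP protocol).** In each round $t\in[T]$:

1. The learner deploys $w_t\in\mathcal W$.
2. The environment reveals a nonempty set $A_t\subseteq[m]$ of participants and a budget $r_t\in[m]$.
3. The learner selects at most $r_t$ participants and receives one fresh sample from each.

The environment knows the distributions and the entire history, including $w_t$, past samples and the learner's past coins. Round $t$ is a *mistake* if $\max_{i\in A_t}R_i(w_t)>\mathrm{OPT}+\epsilon$.

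Let $L=\lceil c_0\ln(2mT/\epsilon)\rceil$ for a sufficiently large absolute constant $c_0$. The tilde notation hides powers of $L$. We write $Pf=\mathbb E_{z\sim P}f(z)$, $f_t=\ell(w_t;\cdot)$ and $f^*=\ell(w^*;\cdot)$, where $w^*$ solves (1).

**The $w$-player.** Models are produced by follow-the-regularized-leader (FTRL). The $w$-player receives weighted samples $(y_j,z_j)$ with $y_j\ge0$, and plays the minimizer of

$$
\frac1{2G^2}\Big\langle\sum_jy_j\nabla\ell(w_j;z_j),\,w\Big\rangle+\nu(w),
$$

where $w_j$ is its model when sample $j$ arrives. With step size $\eta_w$, FTRL has linear regret at most $D^2/\eta_w$ plus $\eta_w/2$ times the sum of squared dual norms of the gradients (Orabona, 2019, Chapter 7). By convexity, every sequence therefore satisfies

$$
\sum_jy_j\big(\ell(w_j;z_j)-\ell(w^*;z_j)\big)\le2D^2G^2+\frac14\sum_jy_j^2. \tag{2}
$$

**Reduction to a known level.** Since $\mathrm{OPT}$ is unknown, we work with a guess $v$.

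**Definition 2.4.** A *routine of cost $M$* takes a level $v\ge0$ and plays until it gives up or time runs out. Against every environment, it satisfies:

- **(a)** If $v\ge\mathrm{OPT}$, it gives up with probability at most $1/2$.
- **(b)** If $\Delta:=\mathrm{OPT}+\epsilon-v\ge\epsilon/2$, it makes at most $M\epsilon/\Delta$ mistakes in expectation.

The *meta-scheduler* starts at $v=0$. Whenever the routine gives up, it raises $v$ by $\epsilon/(2L+2)$ and restarts the routine and the $w$-player from scratch.

**Lemma 2.5.** With a routine of cost $M\ge1$, the meta-scheduler makes $O(ML^2)$ mistakes in expectation.

## 3 Algorithms for GDRO with SSP

We describe one routine for querying all participants and one for limited budgets, and then state the resulting guarantees.

### 3.1 Dyadic references when all participants are queried

Fix a group and number its appearances $k=1,2,\dots$. At appearance $k$, it supplies a sample $z_k$ and is assigned a non-negative *weight function* $a_k$ on the sample space.

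Let $J=\lceil\log_2T\rceil$. A *block* is an interval $\{n2^j+1,\dots,(n+1)2^j\}$ with integers $n,j\ge0$, and we write $a_B=\sum_{s\in B}a_s$. Let $\mathcal D_k$ be the partition of $\{1,\dots,k-1\}$ into blocks given by the binary expansion of $k-1$. The reference at appearance $k$ is

$$
g_k=v+\eta\sum_{B\in\mathcal D_k}\big(J-\log_2|B|\big)\Big(a_B-\frac1{k-\max B}\sum_{s=\max B}^{k-1}a_B(z_s)\Big),\qquad\eta=\frac1{4L^4}. \tag{3}
$$

The reference rises where past weights were large. The empirical averages recenter it so that its mean stays near $v$.

> **Algorithm 1.** Routine at level $v$ for $r_t\ge|A_t|$. Set $H=2D^2G^2+mL^4$. In each round $t$:
>
> 1. For each $i\in A_t$, let $g_{t,i}$ be its current reference (3), and set $\alpha_{t,i}=(f_t-g_{t,i})\,\mathbb I[f_t-g_{t,i}\ge\epsilon/4]$.
> 2. Draw $z_{t,i}\sim P_i$ for each $i\in A_t$. The *winner* $c_t$ maximizes $\alpha_{t,i}(z_{t,i})$, with ties broken by index. Let $y_t$ be the maximum value.
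> 3. Send $(y_t,z_{t,c_t})$ to the $w$-player.
> 4. Assign each $i\in A_t$ the weight function $a_{t,i}(z)=\alpha_{t,i}(z)\,\mathbb I[i\text{ would have won had its sample been }z]$.
> 5. Give up if $\sum_{j\le t}y_j>32H/\epsilon$.

**Lemma 3.1.** Algorithm 1 is a routine of cost $O(H/\epsilon^2)$.

**Remark:** Estimating a changing quantity through dyadic differences is familiar from multilevel Monte Carlo (Giles, 2008) and robust streaming (Woodruff and Zhou, 2021). It is accurate only if the differences have small variance, which the environment has no reason to respect. The coefficients in (3) are chosen so that the $w$-player's regret bound (2) also pays for all the block variances.

### 3.2 Audited references under a limited budget

Let $\gamma_0=\epsilon/144$, and call the powers of two in $(\gamma_0,1)$ *scales*. There are at most $L$ of them. Each group $i$ has one *tracker* per scale $\gamma$. A tracker is either *busy* or *ready*, and it operates as follows.

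**Data.** The tracker collects *data samples* from $P_i$ in consecutive batches of size $b=8L/\gamma$. It is busy until the first batch is complete. Its *store* consists of its first $n$ data samples, where $n$ is the largest power of two not exceeding the number collected.

**Reference.** It keeps a $[0,1]$-valued function $g$ and an estimate $\mu$ of $P_ig$, both initially zero. Its *excess function* in round $t$ is

$$
h=(f_t-g)\,\mathbb I[f_t-g>\gamma]\in[0,1].
$$

At the start of each round, a ready tracker is *flagged* if the mean of $h$ on its store is at least $4\gamma$. Otherwise, it *clears* $h$.

**Steps.** An *up-step* replaces $g$ by $g+\gamma\,\mathbb I[h>0]$, and a *down-step* replaces it by $\max\{g-\gamma,0\}$. After a step from $g'$ to $g$, the tracker is busy until the first batch begun after the step is complete. It then applies the recursive estimator of Cutkosky and Orabona (2019):

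$$
\mu\leftarrow(1-\gamma)\mu+\big(\text{batch mean of }g-(1-\gamma)g'\big). \tag{4}
$$

If now $\mu>v+2\gamma$, it immediately takes a down-step.

**Audits.** On completing a batch, the tracker considers all functions that it cleared with its current store before that batch began. If one of them has batch mean above $16\gamma$, the tracker raises an *alarm* and is busy until its store doubles.

> **Algorithm 2.** Routine at level $v$ for arbitrary budgets. Set $\Lambda=D^2G^2+m$, $p=D^2G^2/\Lambda$, $K=\lceil50LD^2G^2/\gamma_0^2\rceil$ and $Y=0$.
>
> In each round, draw a uniformly random scale $\gamma$ and a uniformly random action from the three below. Apply the action to the participants' trackers at that scale.
>
> - **Repair.** If some tracker is busy, draw a data sample for one such tracker. Otherwise, if some tracker is flagged, pick one and draw a *training sample* $z$ from its group. Add $\gamma h(z)$ to $Y$. If $h(z)>0$, send $(\gamma,z)$ to the $w$-player with probability $p$. Then take an up-step.
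> - **Fill.** Draw a data sample for each of the $\min\{r_t,|A_t|\}$ trackers with the fewest data samples.
> - **Explore.** Draw a data sample for each of $\min\{r_t,|A_t|\}$ uniformly chosen trackers.
>
> Each down-step at scale $\gamma$ adds $\gamma^2$ to $Y$. Give up once $Y\ge50L\Lambda$ or the $w$-player has received $K$ samples.

**Lemma 3.2.** Fix any $r\in[m]$, and count only mistakes in rounds with $r_t\ge r$. Then Algorithm 2 is a routine of cost $\widetilde O\big(\frac{mDG}{r\epsilon^2}+\frac{\Lambda}{\epsilon^3}\big)$.

**Remark:** The environment sees the stores, so they can be overfit. However, the whole sequence of models has a description of length $\widetilde O(K)$. A description-length argument, in the spirit of Dwork et al. (2015) and Blum and Hardt (2015), shows that only $\widetilde O(K/(n\epsilon))$ stores of size $n$ can mislead the learner at scale $\gamma\approx\epsilon$. Exploration exposes each of them within $\widetilde O(m/(r\epsilon))$ mistakes, while filling the stores costs $\widetilde O(mn/r)$. These costs balance at $n\approx DG/\epsilon^2$.

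### 3.3 Guarantees

Combining Lemma 2.5 with Lemmas 3.1 and 3.2 gives the following results.

**Theorem 3.3.** Suppose that $r_t\ge|A_t|$ for all $t$. The expected number of mistakes of the meta-scheduler with Algorithm 1 is

$$
O\left(\frac{(D^2G^2+mL^4)L^2}{\epsilon^2}\right).
$$

**Theorem 3.4.** Run the meta-scheduler with Algorithm 2 against any environment. For every $r\in[m]$, the expected number of mistakes in rounds with $r_t\ge r$ is

$$
\widetilde O\left(\frac{mDG}{r\epsilon^2}+\frac{D^2G^2+m}{\epsilon^3}\right).
$$

**Remark:** Neither bound depends on the dimension, and both depend only polylogarithmically on $T$. The doubling trick removes the need to know $T$, at the price of one more logarithm. Both algorithms use at most one gradient and polynomially many loss evaluations per round, since a reference can be evaluated at a new point by replaying its updates.

## 4 Lower Bounds

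In this section, $\epsilon\le1/512$ and $m\ge2$. The horizon must be long enough to contain the constructions, whose length is polynomial in $m$, $DG$ and $1/\epsilon$. All instances are Euclidean and satisfy Assumptions 2.1 and 2.2.

**Theorem 4.1.** For every learner, there are an instance and an environment with $|A_t|\le2$ and $r_t\equiv m$ that force $\widetilde\Omega((D^2G^2+m)/\epsilon^2)$ expected mistakes.

**Theorem 4.2.** For every $r\in[m]$ and every learner, there are an instance and an environment with $r_t\equiv r$ for which the expected number of mistakes is

$$
\widetilde\Omega\left(\frac m{r\epsilon}\min\Big\{\frac{DG}\epsilon,\ D^2G^2,\ \sqrt m\Big\}\right).
$$

Theorem 4.1 also applies to smaller budgets. Together with Section 3, these bounds determine the minimax number of mistakes in the following regimes.

| Regime | Minimax expected mistakes |
|---|---|
| All participants can be queried | $\widetilde\Theta\big((D^2G^2+m)/\epsilon^2\big)$ |
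| $1/\epsilon\le DG\le\epsilon\sqrt m$ and $r\le\epsilon DG$ | $\widetilde\Theta\big(mDG/(r\epsilon^2)\big)$ |
| Fixed $\epsilon$, $D^2G^2\le m$, any $r\in[m]$ | $\widetilde\Theta(m+mDG/r)$ |

**Remark:** In Theorem 4.2, the environment controls the order in which the learner discovers the coordinates of $w^*$. It picks an order that makes the partly learned model fail one hidden group, in a way that no sample drawn so far reveals. The learner must then search all groups again, and the environment repeats this many times.

## 5 Conclusion and Future Work

Self-selected participation preserves the additive complexity of GDRO when the learner can query everyone who appears. With a limited budget, it introduces a term proportional to $mDG/r$, which is optimal in the regimes above.

Our bounds for limited budgets do not match everywhere. The second term of Theorem 3.4 exceeds the bound of Theorem 4.1 by a factor $1/\epsilon$, and we do not know whether the first term is necessary when $DG<1/\epsilon$ or $DG>\epsilon\sqrt m$. In addition, our guarantees are in expectation and require each loss to be convex, whereas Bai et al. (2025) give high-probability bounds and need only convex risks. Closing these gaps is left for future work.

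## References

- J. Abernethy, P. Awasthi, M. Kleindessner, J. Morgenstern, C. Russell, J. Zhang. Active sampling for min-max fairness. ICML, 2022.
- V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
- H. Bai, D. Yu, S. Li, H. Luo, L. Zhang. Group distributionally robust optimization with flexible sample queries. arXiv:2505.15212, 2025.
- A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
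- N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.
- N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- Q. Nguyen, N. Mehta, C. Guzmán. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690, 2024.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.
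- T. Soma, K. Gatmiry, S. Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
- S. Wang, M. Ji. A unified analysis of federated learning with arbitrary client participation. NeurIPS, 2022.
- D. Woodruff, S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. FOCS, 2021.
- H. Yu, M. Neely, X. Wei. Online convex optimization with stochastic constraints. NeurIPS, 2017.
- L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang, Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. NeurIPS, 2023.

## A Analysis

We regard samples as being read in order from independent i.i.d. tapes, whose unread entries are unknown to everyone. Algorithm 1 has one tape per group. Algorithm 2 has a data tape and a separate training tape per tracker. Within a routine, sums over rounds run until the routine stops.

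### A.1 Proof of Lemma 2.5

Let $\theta=\epsilon/(2L+2)$. Definition 2.4 applies to each run conditionally on the earlier runs. To pass the level $\mathrm{OPT}+\epsilon/2$, the routine must give up at least $L$ times at levels $v\ge\mathrm{OPT}$. By (a), this has probability at most $2^{-L}\le1/T$, so higher levels contribute at most one expected mistake.

At the remaining levels, the values of $\Delta$ lie in $[\epsilon/2,2]$ and are spaced by $\theta$. By (b), these levels contribute at most

$$
M\epsilon\left(\frac2\epsilon+\frac{\ln(4/\epsilon)}\theta\right)=O(ML^2).\qquad\blacksquare
$$

### A.2 Proof of Lemma 3.1

Let $e_{t,i}=P_ig_{t,i}-v$, and define

$$
Y_1=\mathbb E\sum_ty_t,\quad Y_2=\mathbb E\sum_ty_t^2,\quad E=\mathbb E\sum_t\sum_{i\in A_t}e_{t,i}^2,\quad V=\mathbb E\sum_i\sum_B\mathrm{Var}_{P_i}(a_B).
$$

The last sum ranges over the blocks with $|B|<2^J$ that group $i$ completes. All four quantities are finite, since all functions stay bounded over a finite horizon.

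The function $a_{t,i}$ does not depend on $z_{t,i}$, and $a_{t,i}(z_{t,i})=y_t\,\mathbb I[i=c_t]$. Hence $Y_1=\mathbb E\sum_{t,i}P_ia_{t,i}$ and $Y_2=\mathbb E\sum_{t,i}P_ia_{t,i}^2$. For the same reason, (2) gives

$$
\mathbb E\sum_t\sum_{i\in A_t}P_i\big[a_{t,i}(f_t-f^*)\big]\le2D^2G^2+\tfrac14Y_2. \tag{5}
$$

**Step 1: centering error.** Fix a group and a block $B$. The event that $B$ is completed, and the function $a_B$ on that event, are independent of the tape entries $z_s$ with $s\ge\max B$. Thus the average of $a_B$ over the first $n$ such entries has conditional mean squared error $\mathrm{Var}(a_B)/n$. Each $n\le T$ occurs in (3) at most once for this block, and $\sum_{n\le T}1/n\le L$. The sum in (3) has at most $L$ terms, with coefficients at most $L$. By Cauchy–Schwarz,

$$
E\le\eta^2L^4V=\tfrac\eta4V. \tag{6}
$$

**Step 2: block variances.** Fix a group with $n$ appearances. Let $S_{j,k}$ be the sum of $a_s$ over those $s<k$ that share a block of length $2^j$ with $k$. A block $B\in\mathcal D_k$ contributes to $S_{j,k}$ exactly when $2^j>|B|$. Therefore $g_k$ differs from $\eta\sum_{j=0}^JS_{j,k}$ by a constant. Expanding variances gives, for each $j$,

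$$
\sum_{k\le n}\mathrm{Cov}(a_k,S_{j,k})=\frac12\sum_{|B|=2^j}\mathrm{Var}(a_{B\cap[n]})-\frac12\sum_{k\le n}\mathrm{Var}(a_k).
$$

For $j=J$, the first sum on the right is $\mathrm{Var}(a_{[n]})$. Since $\mathrm{Var}(f^*)\le1/4$, we also have $\mathrm{Cov}(a_{[n]},f^*)\le\frac\eta2\mathrm{Var}(a_{[n]})+\frac1{8\eta}$. Summing over $j$ and over groups, and using $\eta(J+1)\le1/4$ and (6), we obtain

$$
\mathbb E\sum_{t,i}\mathrm{Cov}_{P_i}(a_{t,i},g_{t,i}-f^*)\ge\frac\eta2V-\frac{Y_2}8-\frac m{8\eta}\ge2E-\frac{Y_2}8-\frac{mL^4}2. \tag{7}
$$

**Step 3: combination.** Drop the indices $t,i$. Wherever $a\neq0$, we have $a=f-g$. Hence

$$
\begin{aligned}
P[a(f-f^*)]&=Pa^2+\mathrm{Cov}(a,g-f^*)+(Pa)(e+v-Pf^*)\\
&\ge\tfrac34Pa^2-e^2+\mathrm{Cov}(a,g-f^*)-(\mathrm{OPT}-v)_+Pa.
\end{aligned}
$$

Together with (5) and (7), this yields

$$
\tfrac38Y_2+E\le H-2+(\mathrm{OPT}-v)_+Y_1. \tag{8}
$$

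**Property (a).** If $v\ge\mathrm{OPT}$, then $Y_2\le8H/3$. Every nonzero $y_t$ is at least $\epsilon/4$, so $Y_1\le4Y_2/\epsilon\le11H/\epsilon$. Markov's inequality gives (a).

**Property (b).** Before the last round, the sum of the $y_t$ is at most $32H/\epsilon$. The last term satisfies $y\le y^2/8+2$. Since $(\mathrm{OPT}-v)_+\le\min\{1,\Delta\}$, inequality (8) implies

$$
\tfrac14Y_2+E\le H+32H\Delta/\epsilon\le34H\Delta/\epsilon.
$$

In a mistake round, some $i\in A_t$ satisfies $\Delta<P_if_t-v\le e_{t,i}+\epsilon/4+P_i\alpha_{t,i}$. As $\epsilon/4\le\Delta/2$, it follows that $e_{t,i}^2+P_i\alpha_{t,i}^2\ge\Delta^2/8$. Given the history and $A_t$, the mean of $y_t^2$ is at least $P_i\alpha_{t,i}^2$. The expected number of mistakes is therefore at most $8(E+Y_2)/\Delta^2=O(H/(\epsilon\Delta))$. $\blacksquare$

### A.3 A supporting lemma for Algorithm 2

A store *misjudges* $h$ if either

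- its empirical mean of $h$ is at least $4\gamma$ while $P_ih<\gamma$, or
- its empirical mean of $h$ is below $4\gamma$ while $P_ih>8\gamma$.

A store is *faulty* if it misjudges the current excess function in some round in which its tracker is ready.

**Lemma A.1.** With probability at least $1-1/(10T)$, all of the following hold.

1. After every update (4), $|\mu-P_ig|\le\gamma$.
2. In every audit, functions with $P_ih\le8\gamma$ have batch mean at most $16\gamma$, and functions with $P_ih>32\gamma$ have batch mean above $16\gamma$.
3. The sum of $n\gamma$ over all faulty stores, where $n$ is the size and $\gamma$ the scale, is at most $12LK$.

*Proof.* **Part 1.** The function $g-(1-\gamma)g'$ takes values in $[-\gamma,2\gamma]$ and is fixed before its batch is drawn. After $k$ updates, the error is $\sum_{l\le k}(1-\gamma)^{k-l}\xi_l$, where $\xi_l$ is the sampling error in update $l$. The squared ranges of the individual martingale increments sum to at most $9\gamma/b$. By the Azuma–Hoeffding inequality, the error exceeds $\gamma$ in absolute value with probability at most $2e^{-2b\gamma/9}\le2e^{-L}$.

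**Part 2.** Audited functions are also fixed before their batch is drawn. Each comparison fails with probability at most $e^{-L}$ by the multiplicative Chernoff bounds.

**Part 3.** Condition on the training tapes. The sequence of models is determined by the list of at most $K$ pairs (tracker, tape position) sent to the $w$-player. There are at most $(mLT+1)^K\le e^{LK}$ possible lists. Fix one, independently of the data tapes.

After $N$ steps, a tracker's excess function is specified by $N+1$ symbols. Each step is described by "down" or by the index of the model it used, and the last symbol is the index of the current model. A ready tracker with store size $n$ has fewer than $2n$ data samples and at least $b(N+1)$. Hence

$$
N+1\le\frac{n\gamma}{4L},\qquad\text{and in particular}\quad n\gamma\ge4L. \tag{9}
$$

For this store, there are thus at most $(T+3)^{n\gamma/(4L)}\le e^{n\gamma/4}$ candidate functions, none of which depends on the data tapes. By the Chernoff bounds, each is misjudged with probability at most $e^{-n\gamma}$.

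For a tracker $x$, let $Z_x$ be the largest value of $n\gamma\ge4L$ for which its store of size $n$ misjudges a candidate, or $0$ if there is none. Since $n$ ranges over powers of two,

$$
\mathbb E\,e^{Z_x/2}\le1+\sum_ne^{-n\gamma/4}\le1+2e^{-L}.
$$

The variables $Z_x$ are independent, and there are at most $mL$ of them. Therefore $\Pr[\sum_xZ_x>6LK]\le e^{1-3LK}$. By a union bound, with probability at least $1-e^{-L}$, we have $\sum_xZ_x\le6LK$ for all lists, including the realized one. Summing the geometrically growing store sizes of each tracker loses a factor of at most two.

A union bound over the polynomially many events above completes the proof, by the choice of $L$. $\blacksquare$

### A.4 Proof of Lemma 3.2

**Property (a).** Let $v\ge\mathrm{OPT}$. For this part, stop the routine immediately if Part 1 of Lemma A.1 fails. Give each tracker the potential $P_i(g-f^*)^2$, which is initially at most one.

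For an up-step, write $a=\mathbb I[h>0]$, so that $\gamma a\le h=a(f_t-g)$. The potential changes by

$$
2\gamma P_i[a(g-f^*)]+\gamma^2P_ia\le2\gamma P_i[a(f_t-f^*)]-\gamma P_ih.
$$

Before a down-step, $P_ig>v+\gamma\ge P_if^*+\gamma$. Truncation at zero can only move $g$ closer to $f^*$, so the potential changes by at most $-2\gamma P_i(g-f^*)+\gamma^2\le-\gamma^2$. Summing over all trackers, and using that training samples are fresh, gives

$$
\mathbb EY\le mL+2\,\mathbb E\sum_{\text{up-steps}}\gamma P_i[a(f_t-f^*)].
$$

Taking expectations in (2) gives

$$
p\,\mathbb E\sum_{\text{up-steps}}\gamma P_i[a(f_t-f^*)]\le2D^2G^2+\frac p4\,\mathbb E\sum_{\text{up-steps}}\gamma^2P_ia\le2D^2G^2+\frac p4\,\mathbb EY.
$$

Hence $\mathbb EY\le2mL+8\Lambda\le10L\Lambda$. The expected number of samples sent to the $w$-player is at most $p\,\mathbb EY/\gamma_0^2\le K/5$. By Markov's inequality and Lemma A.1, the routine gives up with probability at most $1/5+1/5+1/10=1/2$.

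**Property (b).** Choose the scale with $36\gamma\le\Delta<72\gamma$, and consider only trackers at this scale. We count on the event of Lemma A.1. Its complement adds at most one to the expectation of any count of rounds.

We first bound the number of Repair actions that draw a sample. The stopping rule ensures $Y=O(L\Lambda)$ at every level $v$. There are therefore $O(L\Lambda/\gamma^2)$ down-steps and, in expectation, $O(L\Lambda/\gamma^2)$ up-steps with $P_ih\ge\gamma$. Every other up-step is flagged by a faulty store. By (9) and Part 3, there are at most $3K$ such up-steps, and at most $3K$ faulty stores.

A busy tracker needs $b$ samples initially, at most $2b$ after each step, and at most $n$ for a store of size $n$ that raises an alarm. By Part 2, only faulty stores raise alarms, so alarms account for at most $12LK/\gamma$ samples. The expected number of Repair actions that draw a sample is thus

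$$
\widetilde O\big(\Lambda/\gamma^3+K/\gamma\big). \tag{10}
$$

Call a tracker *small* if it has fewer than $n^*=\sqrt K/\gamma$ data samples. We divide the mistake rounds with $r_t\ge r$ into three cases. The case is determined before the learner randomizes, and each action is then applied at scale $\gamma$ with probability at least $1/(3L)$.

*Case 1: some participant is busy or flagged.* Repair would draw a sample. The expected number of such rounds is at most $3L$ times (10).

*Case 2: Case 1 fails, and at least $r$ participants are small.* Fill would give at least $r$ samples to small trackers, which can happen at most $m\lceil n^*\rceil/r$ times. The expected number of such rounds is $\widetilde O(m\sqrt K/(r\gamma))$.

*Case 3: otherwise.* Let $i$ be the first participant with $R_i(w_t)>v+\Delta$. Its tracker is ready, so $\mu\le v+2\gamma$ and $P_ig\le v+3\gamma$. Since $f_t\le g+\gamma+h$, we obtain $P_ih>32\gamma$. The tracker has cleared $h$, so its store is faulty.

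After at most $2b$ further data samples, a batch begun after this clearing is complete. By then, the store has either been replaced or, by Part 2, raises an alarm. In both cases, the tracker is never again ready with that store. Each faulty store therefore accounts for at most $2b$ rounds of Case 3 in which its tracker receives a data sample. There are two possibilities.

- If the tracker is small, Fill would select it, because fewer than $r$ participants are small. The expected number of these rounds is $O(LbK)$.
- Otherwise, its store has size above $n^*/2$. By Part 3, there are at most $24L\sqrt K$ such faulty stores. The tracker is sampled through Explore with probability at least $r/(3Lm)$, so the expected number of these rounds is $O(L^2bm\sqrt K/r)$.

Finally, use $K=\widetilde O(D^2G^2/\epsilon^2)$ and $\gamma=\Theta(\Delta)=\Omega(\epsilon)$. The three cases sum to

$$
\widetilde O\left(\frac\Lambda{\gamma^3}+\frac K\gamma+\frac{m\sqrt K}{r\gamma}\right)\le\frac\epsilon\Delta\cdot\widetilde O\left(\frac\Lambda{\epsilon^3}+\frac{mDG}{r\epsilon^2}\right).\qquad\blacksquare
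$$

### A.5 Proof of Theorem 4.1

In both lower-bound proofs, $\nu(w)=\frac12\|w\|_2^2$. By rescaling, only the product $DG$ matters. It suffices to bound the mistakes on a random instance.

**The term $D^2G^2/\epsilon^2$.** This is the classical Assouad argument, with all groups identical. Let $n=\lfloor8D^2G^2\rfloor$, $\mathcal W=[-1,1]^n$ and $\ell(w;(j,y))=(1-yw_j)/2$. Draw $\sigma$ uniformly from $\{\pm1\}^n$. A sample consists of a uniform $j\in[n]$ and a sign $y$ with mean $8\epsilon\sigma_j$. The excess risk is

$$
\frac{4\epsilon}n\sum_j(1-\sigma_jw_j)\in[0,8\epsilon].
$$

Flipping one $\sigma_j$ changes the law of a sample by $O(\epsilon^2/n)$ in KL divergence. Let one group participate per round. By Pinsker's inequality, $\mathbb E[\sigma_jw_{t,j}]\le1/2$ during the first $\Omega(n/\epsilon^2)$ rounds. Each of these rounds has expected excess risk at least $2\epsilon$, and so is a mistake with probability at least $1/7$.

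**The term $m/\epsilon^2$.** We use moment matching (Lepski et al., 1999). Let $\mathcal W=[-1,1]$ and

$$
\ell(w;(\sigma,y))=\frac y2+\frac{1+\sigma w}4.
$$

Form $\lfloor m/2\rfloor$ pairs of groups, each with a *plus* group ($\sigma=1$) and a *minus* group ($\sigma=-1$). Any leftover group has zero loss. The pairs participate one after another, for $n$ rounds each.

Let $X=\mathrm{Bin}(2N,1/2)-N$. Each group independently draws $x=8\epsilon X^2$ and has $y\sim\mathrm{Bernoulli}(1/2-x)$. In world $+$, we condition $X$ to be even for plus groups and odd for minus groups. In world $-$, the parities are reversed. Write $\bar x=8\epsilon N^2$, and choose

$$
N=\lceil\log_2(2m)\rceil,\qquad n=\lfloor1/(100\bar x^2)\rfloor.
$$

If this gives $n=0$, choose $N=2$ and $n=1$ instead. In both cases, $4n\bar x^2\le1/25$ and $n=\widetilde\Omega(1/\epsilon^2)$.

The finite-difference identity $\sum_j(-1)^j\binom{2N}{N+j}j^{2l}=0$ for $l<N$ shows that the moments of $x$ of order below $N$ do not depend on the parity. Relative to the uniform law, $n$ labels have density $\prod_s(1-2x(2y_s-1))$. By Parseval's identity, the squared $L_2$ distance between the even and odd mixtures is at most

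$$
\sum_{l\ge N}\binom nl(2\bar x)^{2l}.
$$

This is at most $4^{-N}$ for the first choice of parameters, and zero for the second. Hence the two worlds are within total variation $1/2$. The same expansion shows that conditioning one even group on $X=0$ changes the law of the observations by at most $\frac12\sqrt{e^{1/25}-1}<1/8$ in total variation.

In world $+$, the model $w=-8\epsilon$ shows that $\mathrm{OPT}\le1/2-2\epsilon$. A round is therefore a mistake if $w_t\ge0$ and the current plus group has $X=0$. The symmetric statement holds in world $-$. Conditioning on the relevant group in each world,

$$
\Pr\nolimits_+[w_t\ge0\mid X=0]+\Pr\nolimits_-[w_t\le0\mid X=0]\ge1-\tfrac12-\tfrac28=\tfrac14.
$$

Moreover, $\Pr[X=0\mid X\text{ even}]\ge1/\sqrt N$. One of the worlds thus has at least $\lfloor m/2\rfloor n/(8\sqrt N)=\widetilde\Omega(m/\epsilon^2)$ expected mistakes. $\blacksquare$

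### A.6 Proof of Theorem 4.2

Let $q=\lfloor c\min\{DG/\epsilon,D^2G^2,\sqrt m\}\rfloor$ for a small absolute constant $c$. If $q<\ln m$, the claim follows from Theorem 4.1. Otherwise, set

$$
\phi=16\epsilon,\qquad N=\lceil4e^{4q}\rceil,\qquad k=\lceil128\ln(16mqN)\rceil=O(q),\qquad\tau=\Big\lfloor\frac m{32r\phi}\Big\rfloor\ge1.
$$

**The instance.** Let $\mathcal W=[-1,1]^{qk}$, with the coordinates divided into $q$ segments of length $k$. Draw $w^*$ uniformly from $\{\pm1\}^{qk}$. For small $c$, we have $qk\le m/2$. There are two kinds of groups.

- Each coordinate $j$ has a *steering group*. Its only sample is $(j,w_j^*)$, with loss $2\epsilon(1-w_j^*w_j)$.
- The remaining groups are *targets*. For each target $i$, segment $s$ and label $l\in[N]$, independently draw a codeword $u_{i,s,l}$ that has uniform signs on segment $s$ and is zero elsewhere. A sample $z$ from target $i$ contains each of its labelled codewords independently with probability $\phi$.

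The loss of a target sample has the form used by Feldman (2016):

$$
\ell(w;z)=\max\Big\{0,\ \max_{u\in z}\frac{\langle u,w\rangle}k-\frac18\Big\}.
$$

All losses are convex and lie in $[0,1]$. The range of $\nu$ is $qk/2$, and the Lipschitz constant is $\max\{2\epsilon,k^{-1/2}\}$. The instance is admissible for small $c$, because $\max\{2\epsilon^2qk,q/2\}\le D^2G^2$. By Hoeffding's inequality, $w^*$ has zero risk on every group except with probability $mqNe^{-k/128}$. Hence

$$
\Pr[\mathrm{OPT}>0]\le1/16. \tag{11}
$$

**The environment.** There are $q$ stages of $\tau$ rounds. At the start of stage $s$, the environment draws a uniformly random target $i^*$. It takes the first codeword $u=u_{i^*,s,l}$ whose label has not appeared in any sample from $i^*$. If there is none, the stage is *void*, and $u$ is a fresh random sign vector on segment $s$.

Let $I$ be the set of coordinates in segment $s$ with $u_j=w_j^*$. Throughout the stage, the participants are all the targets and the steering groups of $I$.

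**Void stages are rare.** The number of earlier samples from $i^*$ has mean at most $2rq\tau/m\le q/(16\phi)$. It exceeds $2q/\phi$ with probability at most $1/32$. Each label is independently absent from the first $\lfloor2q/\phi\rfloor$ entries of that group's tape with probability at least $e^{-4q}$. So all $N$ labels occur among these entries with probability at most $e^{-4}<1/32$, and

$$
\Pr[\text{stage }s\text{ is void}]\le1/16. \tag{12}
$$

**The chosen codeword stays hidden.** The history before stage $s$ reveals nothing about segment $s$ of $w^*$ or about the unseen codewords of that segment. Given this history and $i^*$, the vector $u$ and segment $s$ of $w^*$ are therefore independent and uniform.

Couple the stage with a fictitious run in which samples display an independent uniform codeword in place of $u$. In the fictitious run, the learner's view is independent of $i^*$. The expected number of queries to $i^*$ during the stage is thus at most $2r\tau/m$. Each contains the chosen label with probability $\phi$, and the two runs agree until that label appears. Hence

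$$
\Pr[\text{the runs differ}]\le2\phi r\tau/m\le1/16. \tag{13}
$$

**Each round is likely to be a mistake.** Fix a round $t$ of the stage. In the fictitious run, given $I$ and the learner's view, the signs $u_j=-w_j^*$ on the rest of the segment are still uniform. By symmetry, with probability at least $1/4$,

$$
|I|\ge k/2\qquad\text{and}\qquad\sum_{j\notin I}u_jw_{t,j}\ge0. \tag{14}
$$

By (11)–(13), with probability at least $1/16$, event (14) holds in the real run, the stage is not void, and $\mathrm{OPT}=0$. On this event, there are two possibilities.

- If $w_j^*w_{t,j}<1/2$ for some $j\in I$, then that steering group has risk above $\epsilon$.
- Otherwise, $\langle u,w_t\rangle\ge|I|/2\ge k/4$, and so $R_{i^*}(w_t)\ge\phi/8=2\epsilon$.

In both cases, round $t$ is a mistake. The expected number of mistakes is therefore at least $q\tau/16=\Omega(qm/(r\epsilon))$. $\blacksquare$
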